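# Count-Min Sketch with Conservative Updates: Repeated Items Can Raise the Long-Run Error of Large Sketches, for Every Fixed $d\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-Min Sketch with Conservative Updates (CMS-CU) hashes each item to $d$ out of $m$ counters and increments only the smallest of them. Ben Mazziane and Marfoq bounded its error on streams of distinct items, and conjectured that no stream has a larger expected error. We examine this conjecture in their model (one array, ideal hashing), in the regime where sketches are used: $d$ is fixed and $m$ is large. We prove the following.

1. For every $d\ge2$ and every $m\ge m_0(d)$, there is a stream whose error grows at a strictly larger linear rate than the error on distinct items. The stream is independent of the hash functions and contains no item more than twice. The two rates differ by at least $c(d)/(m^2\ln^6 m)$. Hence, for fixed $d$ and large $m$, the conjecture holds only if $d=1$.

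2. For the same $d$ and $m$, the error rate on this stream exceeds the upper bound $U_g(\infty)$ of Ben Mazziane and Marfoq for every $g\ge C(d)\ln^2 m$. These bounds therefore do not extend to arbitrary streams.

## 1 Introduction

Count-Min Sketch [4] estimates the counts of the items in a stream using a small array of counters. Collisions make it overestimate. The conservative update rule [6] reduces the overestimate by incrementing only those counters of an item that currently hold its estimate.

The error of the resulting algorithm, CMS-CU, depends on the order of the stream as well as on the counts. Dimensioning the sketch would be much easier if one simple stream were known to be the worst. The natural candidate is a stream of distinct items, because a repeated item lands on counters that it has already raised.

### 1.1 Previous results

Bianchi et al. [3] observed in simulations that the error is largest when each update selects $d$ fresh random counters. Ben Mazziane and Marfoq [1] identified this process with a stream of distinct items under ideal hashing, and conjectured that it maximizes the expected error. They proved that, on any given stream, absent items have the largest expected error. For distinct items, they also gave computable lower and upper bounds on the average error, which tighten as a parameter $g$ grows. The conjecture would turn their upper bounds into guarantees for all streams.

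### 1.2 Contributions

Theorem 4.1 refutes the conjecture for every fixed $d\ge2$ and all sufficiently large $m$. The violation grows linearly with the length of the stream, holds almost surely, and affects every item. Our stream consists of new items, except that a block of $\Theta(m)$ items is sent a second time after a suitably chosen delay.

The excess is small. We prove a relative increase of order $1/(m\ln^6 m)$, which vanishes in the fluid limit and would be hard to detect by simulation. We do not compute the threshold $m_0(d)$.

The proof treats the sketch as a clock. The counters advance as a periodic wave, and the collisions inside a block shift the phase of this wave by a random amount. When the block is sent again, the two shifts are correlated. The mean gain is the derivative of their autocorrelation with respect to the delay (Proposition 6.1). This autocorrelation is periodic and not constant, so its derivative is positive for some delay (Proposition 6.2).

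Section 2 sets up the problem and Section 3 reviews related work. Section 4 states the theorem. Section 5 studies the wave, Section 6 computes the gain, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Notation and Problem Formulation

We use the model of [1]. Items come from a countably infinite set, and item $i$ is mapped to a set $\mathbf h(i)$ of $d$ counters among $m$. The counters $\mathbf Y=(Y_\nu)_{\nu\le m}$ start at $0$. Inserting $i$ performs

$$Y_\nu\leftarrow\max\Big\{Y_\nu,\;1+\min_{\nu'\in\mathbf h(i)}Y_{\nu'}\Big\},\qquad \nu\in\mathbf h(i). \tag{1}$$

We allow any initial configuration in $\mathbb Z^m$ in the proofs. The map (1) is monotone and commutes with adding a constant to all counters. It is therefore non-expansive in the maximum norm.

**Assumption 2.1 (Ideal hashing).** The sets $\mathbf h(i)$ are independent uniform $d$-subsets of the counters, and the stream does not depend on them.

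The error $e_i(T,\mathbf r)$ is $\min_{\nu\in\mathbf h(i)}Y_\nu(T)$ minus the count of $i$, after the first $T$ items of the stream $\mathbf r$. We write $e^*(T)$ for the error of a fixed absent item on a stream of distinct items.

**Conjecture 2.1** ([1, Conjecture 4.1]). Under Assumption 2.1, $\mathbb E[e_i(T,\mathbf r)]\le\mathbb E[e^*(T)]$ for all $i$, $\mathbf r$ and $T$.

For $d=1$ this is true, since $\mathbb E[e_i(T,\mathbf r)]\le T/m=\mathbb E[e^*(T)]$.

The algorithm CU-UB of [1] follows each update (1) by raising every counter to at least $Y_{\max}-g$. Its update is also monotone and commutes with adding constants. The bound $U_g(\infty)$ is the limit, as $T\to\infty$, of its expected error divided by $T$, for an absent item on a stream of distinct items.

From now on $d\ge2$ is fixed, and $c,C$ denote positive constants that depend only on $d$. We put

$$\Lambda=\lceil\ln^2m\rceil,\qquad \beta=\frac1{2d}.$$

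The notation $\tilde O$ hides powers of $\ln m$. A quantity is *negligible* if it is eventually smaller than every power of $1/m$, and *w.h.p.* means outside an event of negligible probability. The norm $\|\cdot\|$ is the $\ell^1$ norm, or an operator norm induced by it.

## 3 Related Work

Ben Mazziane et al. [2] bounded the error of CMS-CU on i.i.d. streams. Fusy and Kucherov [7] found a phase transition at the peeling threshold when the items are equally frequent. Neither work identifies a worst stream.

The fluid limit that we use goes back to [3]. For $d=2$, Denisov, Shneer and Wachtel [5] bound the speed of the distinct-item process and discuss its travelling wave. They note that the existence of a wave follows from general results on redundancy systems, and conjecture that its tails are exponential and doubly exponential. We construct the wave directly because we need estimates on it, using the classical steepness comparison of Kolmogorov, Petrovsky and Piskunov [11].

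Two other ideas are borrowed. The first is the asymptotic phase of an oscillator [10], together with the observation from physics that correlated noise can raise or lower the mean frequency [9]. The second is the expansion of mean-field models to order $1/m$ [8]. We prove the versions that we need, since our noise is the hash hypergraph itself.

## 4 Streams with Repeated Items

**Theorem 4.1.** For every $d\ge2$ there are $c,C,m_0$ with the following property. Under Assumption 2.1, for every $m\ge m_0$, there are a number $\lambda$ and an infinite stream $\mathbf r$ containing no item more than twice, such that:

1. On distinct items, $\limsup_{T\to\infty}e^*(T)/T\le\lambda$ almost surely.
2. For every $g\ge C\ln^2m$, we have $U_g(\infty)\le\lambda$.
3. For every item $i$, almost surely,
$$\liminf_{T\to\infty}\frac{e_i(T,\mathbf r)}{T}\ge\lambda+\frac{c}{m^2\ln^6m}.$$

Properties 1 and 3 also hold with the errors replaced by their expectations. In particular, the inequality of Conjecture 2.1 fails for all sufficiently large $T$.

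*Sketch proof.* We cut the stream into segments of $\Theta(m\Lambda^3)$ items and repeat one block in each segment. Random segment lengths make the phase of the wave uniform at the start of a segment. By Propositions 6.1 and 6.2, each repetition then raises the counters by $\Omega(1/m)$ on average. After $m^2$ segments the total gain is $\Omega(m)$, far more than the gap $Y_{\max}-Y_{\min}$. Concatenating copies of this finite stream gives the theorem. The detailed proof is in Appendix G. ∎

## 5 Fluid Limit and Phase

The *profile* of a configuration is the sequence $X=(X_k)_{k\in\mathbb Z}$, where $X_k$ is the fraction of counters with value at least $k$. Let $\mathcal P$ be the convex set of tail functions of integrable integer random variables, and let $S(X)$ be the mean of $X\in\mathcal P$.

We let one unit of time correspond to $m/d$ items. The fluid limit on distinct items is then

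$$\dot x_k=(x_{k-1}-x_k)\,x_{k-1}^{d-1}. \tag{2}$$

The right side is a smooth map from $\mathcal P$ to $\ell^1$ with bounded derivatives. Let $F_t$ be its flow on $\mathcal P$. Comparison with $\int_0^1y^{d-1}dy$ gives $\sum_k\dot x_k\in[1/d,1]$.

**Lemma 5.1.** There are $\tau\ge3/2$ and a smooth bijection $\psi:\mathbb R\to(0,1)$ such that $x_k(t)=\psi(t-k\tau)$ solves (2). Moreover $\psi'>0$, $\psi(0)=1/2$ and $\psi(z-\tau)\le\psi(z)^d$. Consequently, for integers $j\ge0$,

$$\psi(-j\tau)\le2^{-2^j},\qquad 1-\psi(j\tau)\le2^{-j}. \tag{3}$$

Henceforth $x(t)$ is this wave and $v(t)=\dot x(t)$. Set

$$p_k=x_k^{d-1},\qquad b_k=p_k+(d-1)(x_k-x_{k+1})x_k^{d-2}\le d\,p_k .$$

The linearization of (2) along the wave is $\dot\xi_k=b_{k-1}\xi_{k-1}-p_{k-1}\xi_k$. Its propagator $K(s,t)$ from time $s$ to time $t\ge s$ is nonnegative and maps $v(s)$ to $v(t)$. The next lemma says that a perturbation eventually acts as a shift in time.

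**Lemma 5.2.** There are functions $w_k(t)=w_0(t-k\tau)$ such that:

1. $\|K(s,t)\|\le C$ for all $s\le t$.
2. $0<w_0\le C$ everywhere, and $w_0\ge c$ on $(-\infty,0]$.
3. For all $k$ and $s\le t$,
$$\sum_j2^{|j-t/\tau|}\,\big|K_{jk}(s,t)-w_k(s)v_j(t)\big|\le C\,2^{|k-s/\tau|}e^{-c(t-s)}.$$

We define the *phase* $\theta(X)$ of $X\in\mathcal P$ by

$$S\big(x(\theta(X)+\Lambda^3)\big)=S\big(F_{\Lambda^3}(X)\big).$$

**Lemma 5.3.** The phase has the following properties.

1. $\theta(x(t))=t$, and raising all counters by $1$ adds $\tau$ to $\theta$. Also $|\theta-\tau S|=\tilde O(1)$ on $\mathcal P$.
2. Within distance $m^{-1/3}$ of the wave, the first three derivatives of $\theta$ are $\tilde O(1)$.
3. $\partial_k\theta(x(t))\in[0,C]$. If $|k-t/\tau|=O(\Lambda)$, it differs negligibly from $w_k(t)$.
4. Suppose that a configuration has all counters within $O(\Lambda)$ of $t/\tau$, and that its profile satisfies $\|X-x(t)\|\le m^{-1/3}$. Then $\theta(F_\delta(X))-\theta(X)-\delta$ is negligible for $0\le\delta\le1$.

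These lemmas are proved in Appendices B, C and D.

## 6 Gain from a Repeated Block

A *block* of duration $\delta\le\beta$ consists of $\lfloor\delta m/d\rfloor$ distinct items. We identify it with the ordered list $W$ of their hash sets, which is a random hypergraph on the counters.

Let $G_W(X)$ be the expected profile after inserting $W$, when the counters start i.i.d. with tail function $X$. Put $\Xi_W=G_W-F_\delta$. For a block of duration $\beta$, define

$$Z_t=\nabla\theta(x(t+\beta))\cdot\Xi_W(x(t)). \tag{4}$$

To first order, $Z_t$ is the phase shift caused by $W$ when it arrives at phase $t$. It is smooth and $\tau$-periodic in $t$.

Fix a delay $\Delta\in[\Lambda^3,\Lambda^3+\tau]$. A *segment* of duration $u\in[2\Lambda^3,2\Lambda^3+\tau]$ is a sequence of $O(\Lambda^3)$ blocks whose time intervals partition $[0,u]$. The partition is a fixed measurable function of $(u,\Delta)$, and it contains the intervals $[0,\beta]$ and $[\Delta,\Delta+\beta]$. There are two kinds of segment:

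- In a *fresh* segment, all items are new.
- An *echo* segment is the same, except that the block at time $\Delta$ repeats the block at time $0$, in the same order.

A configuration is *$\rho$-regular* if $\|X-x(\rho)\|\le m^{-2/5}$ and all its counters are within $\Lambda$ of $\rho/\tau$.

**Proposition 6.1.** There is a function $a(\rho,u)$, $\tau$-periodic in $\rho$ and polynomially bounded in $m$, with the following property. Insert a segment of either kind into a $\rho$-regular configuration with profile $X$, and let $X'$ be the final profile. Then, uniformly in all these choices:

1. W.h.p. the gap $Y_{\max}-Y_{\min}$ is $O(\Lambda)$ throughout, and the final configuration is $(\theta(X)+u)$-regular.
2. We have
$$\mathbb E[\theta(X')]-\theta(X)=u+a(\rho,u)+\mathbf 1_{\rm echo}\,\mathbb E\big[Z_\rho\dot Z_{\rho+\Delta}\big]+\tilde O(m^{-6/5}).$$

*Sketch proof.* During the delay, the sketch forgets which counters the first block touched, but it retains the shift $Z_\rho$. The second copy thus arrives at phase $\rho+\Delta+Z_\rho$, and we expand its own shift to first order. See Appendix E. ∎

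**Proposition 6.2.** For all large $m$, there is $\Delta\in[\Lambda^3,\Lambda^3+\tau]$ such that

$$\frac1\tau\int_0^\tau\mathbb E\big[Z_\rho\dot Z_{\rho+\Delta}\big]\,d\rho\ge\frac cm .$$

*Sketch proof.* The left side is the derivative of a periodic autocorrelation, so we must show that $Z_t$ varies with $t$. Consider an item that joins the centers of stars of two different sizes. At some phases the centers are tied, and the item increments $d$ counters. At other phases it increments only one. Such patterns are rare, but they occur with a positive density that does not depend on $m$. See Appendix F. ∎

## 7 Conclusion

For every fixed $d\ge2$ and large $m$, distinct items do not maximize the long-run error of CMS-CU, even among streams with at most two copies of each item. The upper bounds of [1] with $g\ge C\ln^2m$ need a positive correction before they can cover all streams.

We have not determined the worst stream. In particular, we leave open whether distinct items maximize the long-run error up to a factor $1+o(1)$ as $m\to\infty$ with $d$ fixed.

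## A Useful Lemma

We use the bounded differences inequality [12] in two forms. Suppose that a function of $N$ independent variables changes by at most $b$ when one variable changes, or that a function of a uniform permutation of $N$ elements changes by at most $b$ under a transposition. Then it deviates from its mean by more than $yb\sqrt N$ with probability at most $2e^{-cy^2}$.

The *size* of a component of $W$ is its number of counters plus its number of items. Call $W$ *good* if all its components have size at most $\Lambda$.

**Lemma A.1.** The following hold uniformly in the duration $\delta\le\beta$.

1. The size of the component of a given counter has an exponential tail. Thus $W$ is good w.h.p.
2. On $\mathcal P$, the map $\mathbb E[\Xi_W]$ and its first three derivatives are $\tilde O(1/m)$. If $W$ is good, the first three derivatives of $G_W$ are $\tilde O(1)$.
3. At a fixed $X\in\mathcal P$, each entry of $\Xi_W$, $\nabla\Xi_W$ and $\nabla^2\Xi_W$ is $\tilde O(m^{-1/2})$ w.h.p.
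4. Fix a good $W$. Insert it into a uniformly permuted configuration with profile $X$, and let $G_W(X)+M$ be the resulting profile. Each $M_k$ is $\tilde O(m^{-1/2})$ w.h.p. The moments $\mathbb E[M_k]$ and $\mathbb E[M_kM_{k'}]$ are $\tilde O(1/m)$, and as functions of $X$ they have Lipschitz constants $\tilde O(1/m)$.

*Proof.* **Property 1.** Explore the component one counter at a time. Until $m/4$ counters have been explored, each one reveals a number of new items dominated by a binomial variable of mean at most $4\beta/3$. It therefore reveals at most $2/3$ new counters on average, and the exploration is dominated by a subcritical branching process.

**Property 2.** Let $H$ be a rooted connected hypergraph with ordered edges and size $|H|$. Let $\chi_H(X)$ be the tail function of the final value of the root, when the initial values are i.i.d. with tail function $X$. Then $G_W$ is the average of $\chi_H$ over the rooted components $H$ of the $m$ counters.

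We have $\|\chi_H(X)-X\|\le|H|$. The map $\chi_H$ is multilinear in the laws of the initial values, and raising one initial value by $1$ changes the final value of the root by at most $1$. Hence the $i$-th derivative of $\chi_H$ has norm at most $(2|H|)^i$. This gives the claim for good $W$.

Now order the items by i.i.d. uniform arrival times in $[0,\delta]$. Consider the Galton–Watson hypertree in which each counter lies in a Poisson($\delta$) number of new items, with uniform arrival times. The exploration above couples the rooted component with this tree, except with probability $\tilde O(1/m)$. Indeed, w.h.p. it has at most $\Lambda$ steps, and each step errs with probability $\tilde O(1/m)$, through the Poisson approximation or a repeated counter.

In the tree, when an item arrives at the root, its other $d-1$ counters are independent and have the same law as the root. So the tail function of the root solves (2), and $F_\delta$ is the mean of $\chi_H$ over the tree. The coupling and the exponential tails give the bound on $\mathbb E[\Xi_W]$ and its derivatives.

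**Property 3.** In the average defining $G_W$, keep only the components of size at most $\Lambda$. W.h.p. this changes nothing. Resampling one item now affects $O(\Lambda)$ terms, so it changes each entry by $\tilde O(1/m)$. Apply bounded differences and Property 2.

**Property 4.** The initial values in one or two components form a sample without replacement, of size at most $2\Lambda$, from the configuration. A sample with replacement of the same size repeats an index with probability $\pi=\tilde O(1/m)$. For any function $f$ of the sample,

$$\mathbb E_{\rm without}f-\mathbb E_{\rm with}f=\frac{\pi}{1-\pi}\Big(\mathbb E_{\rm with}f-\mathbb E_{\rm with}[f\mid\text{repeat}]\Big). \tag{5}$$

Two configurations with profiles $X$ and $\hat X$ can be arranged to differ in at most $m\|X-\hat X\|$ positions. Under all three laws in (5), each sampled index is uniform. So if $f$ is bounded and $\tilde O(1)$-Lipschitz in the parameter $X$, all three expectations are $\tilde O(1)$-Lipschitz in $X$. The difference (5) is then $\tilde O(1/m)$, with Lipschitz constant $\tilde O(1/m)$.

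Write $M_k=m^{-1}\sum_\nu f_{\nu,k}$, where $f_{\nu,k}$ is the indicator that $\nu$ ends at level at least $k$, minus the corresponding $\chi_H(X)_k$. Under sampling with replacement, $f_{\nu,k}$ has mean zero. So does $f_{\nu,k}f_{\nu',k'}$ when $\nu$ and $\nu'$ lie in different components. At most $m\Lambda$ pairs lie in a common component. The claims on the moments follow.

Finally, a transposition changes $M_k$ by at most $2\Lambda/m$, which gives the concentration. ∎

## B Proof of Lemma 5.1

Put $f(b,a)=(b-a)b^{d-1}$, which increases in $b$ for $b\ge a$. Let $(y_k)_{k\ge1}$ solve (2) with $y_0\equiv1$ and $y_k(0)=0$. For $t>0$ we have $0<y_k<y_{k-1}$.

**An invariant inequality.** We show by induction that $y_k\le y_{k-1}^d$. The case $k=1$ is trivial. The induction hypothesis gives

$$\dot y_k\ge f(y_k^{1/d},y_k)=y_k\big(1-y_k^{1-1/d}\big). \tag{6}$$

Since $d(1-a)\ge1-a^d$, it follows that

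$$\frac{d}{dt}y_k^d\ge y_k^d\big(1-y_k^{d-1}\big)=f(y_k,y_k^d).$$

Thus $y_k^d$ is a supersolution of the linear equation for $y_{k+1}$, and $y_{k+1}\le y_k^d$.

**Convergence.** By (6), $y_k$ increases from $0$ to $1$. Let $\alpha_k(a)$ and $\gamma_k(a)$ be the values of $y_{k-1}$ and $y_{k+1}$ at the time when $y_k=a$. Then $\gamma_k=\alpha_{k+1}^{-1}$ and

$$\gamma_k'(a)=\frac{f(a,\gamma_k(a))}{f(\alpha_k(a),a)},\qquad\gamma_k(0+)=0 .$$

Suppose that $\alpha_{k+1}\le\alpha_k$. Then $\gamma_{k+1}-\gamma_k$ is increasing wherever it is negative. Hence $\gamma_{k+1}\ge\gamma_k$, that is, $\alpha_{k+2}\le\alpha_{k+1}$. As $\alpha_2<\alpha_1\equiv1$, the sequence $\alpha_k(a)$ decreases to a limit in $[a^{1/d},1)$.

Let $t_k$ be the time at which $y_k=1/2$. The signed time that $y_k$ needs to go from $1/2$ to $a$ is

$$\int_{1/2}^a\frac{da'}{f(\alpha_k(a'),a')},$$

and this converges locally uniformly in $a\in(0,1)$. In particular $t_{k+1}-t_k$, which is the time needed to reach $\alpha_{k+1}(1/2)$, tends to some $\tau\in(0,\infty)$.

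The limiting integral diverges at $0$ because $t_k\to\infty$. It diverges at $1$ because $f(b,a)\le1-a$. Let $\psi$ be its inverse function. Then $y_{k+j}(t_k+z)\to\psi(z-j\tau)$ for every $j$. Passing to the limit gives

$$\psi'(z)=f(\psi(z+\tau),\psi(z)),\qquad\psi(z-\tau)\le\psi(z)^d .$$

Hence $\psi$ is smooth, $\psi'>0$, and (3) holds.

**Speed.** By the inequality of arithmetic and geometric means, $(2d-1)(ab)^{d-1}(b-a)\le b^{2d-1}-a^{2d-1}$ for $0\le a\le b$. Therefore

$$1=\int(\psi^d)'\le\frac d{2d-1}\int\big(\psi(z+\tau)^{2d-1}-\psi(z)^{2d-1}\big)\,dz=\frac{d\,\tau}{2d-1}.$$

So $\tau\ge3/2$. ∎

## C Proof of Lemma 5.2

The adjoint equation is

$$-\dot w_k=b_kw_{k+1}-p_{k-1}w_k. \tag{7}$$

We call $z=s-k\tau$ the *lag* of level $k$ at time $s$.

**Property 1.** Fix $s_0<t$ and let $\bar w_k(s)=\sum_jK_{jk}(s,t)$. This solves (7) with $\bar w_k(t)=1$. Let $M<\infty$ be its supremum over all $k$ and all $s\in[s_0,t]$. We bound $\bar w_k(s)$ in three zones, for a large constant $R\ge\tau$.

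*Case $|z|\le R$.* We have $\bar w(s)\cdot v(s)=\sum_jv_j(t)\le1$. Hence $\bar w_k(s)\le1/\psi'(z)\le C_R$, for some $C_R\ge1$.

*Case $z<-R$.* Here $-\dot{\bar w}_k\le d\,\psi(z)M$. Integrating until the lag equals $-R$ or the time equals $t$ gives

$$\bar w_k(s)\le C_R+dM\int_{-\infty}^{-R}\psi .$$

*Case $z>R$.* Start a walker $J$ at level $k$ at time $s$, and let it jump up by one at rate $p_J$. Stop it at the first time $\sigma\le t$ at which its lag $z$ is at most $R$, or at time $t$. By (7), the drift of $\bar w_J$ is

$$(p_{J-1}-p_J)\bar w_J-(b_J-p_J)\bar w_{J+1}\ge-dM(1-x_{J+1})\ge-4dM\,2^{-z/\tau},$$

where the last step uses (3).

Choose $R$ so that $p_J\ge0.97$ before $\sigma$. Since $\tau\ge3/2$, the drift of $2^{-z/\tau}$ is $2^{-z/\tau}(p_J-\tau^{-1}\ln2)\ge\frac12 2^{-z/\tau}$. Up to time $\sigma$ we also have $2^{-z/\tau}\le2\cdot2^{-R/\tau}$. Therefore $\mathbb E\int_s^\sigma2^{-z/\tau}\le4\cdot2^{-R/\tau}$, and

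$$\bar w_k(s)\le C_R+16\,d\,2^{-R/\tau}M .$$

For large $R$, the three cases give $M\le C_R+M/2$. Thus $M\le2C_R$, uniformly in $s_0$ and $t$.

**Property 2.** Divide $\bar w$ by $\sum_jv_j(t)\ge1/d$, and take a subsequential limit as $t\to\infty$. This gives a bounded nonnegative solution of (7) on $\mathbb R$ with $w\cdot v=1$. Average its shifts $w_{k+n}(s+n\tau)$ over $0\le n<N$, and take a subsequential limit as $N\to\infty$. The result is a solution with the same properties and of the form $w_k(s)=w_0(s-k\tau)$.

We have $w(s)=K(s,t)^{\top}w(t)$, and $K_{jk}(s,t)>0$ for $j\ge k$ and $t>s$. Since $w_0$ is positive somewhere, it is positive everywhere. Finally, (7) gives $w_0'(z)\le\psi(z+\tau)w_0(z)$. So for $z\le0$,

$$w_0(z)\ge w_0(0)\exp\Big(-\int_{-\infty}^{\tau}\psi\Big).$$

**Property 3.** The matrix

$$P_{kj}=K_{j+1,k}(0,\tau)\,\frac{w_j(0)}{w_k(0)}$$

is stochastic, with stationary law $\mu_k=w_k(0)v_k(0)$. It is irreducible and aperiodic, since $P_{kj}>0$ for all $j\ge k-1$.

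Let $V_k=2^{|k|}/w_k(0)\ge c$. Then

$$\frac{(PV)_k}{V_k}=\sum_{i\ge0}K_{k+i,k}(0,\tau)\,2^{|k+i-1|-|k|}.$$

The entries satisfy $K_{k+i,k}(0,\tau)\le(d\tau)^i/i!$. They tend to $\mathbf 1_{i=0}$ as $k\to+\infty$, and to $e^{-\tau}\tau^i/i!$ as $k\to-\infty$. By dominated convergence, the ratio tends to $1/2$ in the first case and to $2e^{-\tau/2}\le2e^{-3/4}<1$ in the second.

We now apply the geometric ergodicity theorem [13, Theorems 15.0.1 and 16.0.1]. It concerns an irreducible aperiodic chain on a countable set, and a function $V\ge c$ such that $PV$ is finite and $PV\le(1-c)V$ outside a finite set. Its conclusion is that $\sum_j\mu_jV_j<\infty$ and

$$\sum_j|P^n_{kj}-\mu_j|\,V_j\le C\,V_k\,e^{-cn}.$$

Since $P^n_{kj}=K_{j+n,k}(0,n\tau)\,w_j(0)/w_k(0)$, this is Property 3 for $s=0$ and $t=n\tau$. The general case follows from periodicity, because propagators over times at most $\tau$ are bounded in the weighted norm. ∎

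## D Proof of Lemma 5.3

**Property 1.** The map $t\mapsto S(x(t))$ has derivative in $[1/d,1]$ and increases by $1$ over each period $\tau$. Also $0\le S(F_{\Lambda^3}(X))-S(X)\le\Lambda^3$. The claims follow.

**Property 2.** For $\xi(s)=F_s(X)-x(t+s)$, Duhamel's formula reads

$$\xi(s)=K(t,t+s)\xi(0)+\int_0^sK(t+s',t+s)\,O\big(\|\xi(s')\|^2\big)\,ds'. \tag{8}$$

Let $\|\xi(0)\|\le m^{-1/3}$. Lemma 5.2(1) then gives $\|\xi(s)\|=O(m^{-1/3})$ for $s\le\Lambda^3+1$. The generator of the linearization along $F_s(X)$ differs from the one along the wave by $O(m^{-1/3})$, so its propagator is still $O(1)$.

The second and third derivatives of the flow solve the same linear equation, forced by products of lower derivatives. They are therefore $\tilde O(1)$. The inverse of $t\mapsto S(x(t))$ has bounded derivatives, which proves the claim.

**Property 3.** We have

$$\partial_k\theta(x(t))=\frac{\sum_jK_{jk}(t,t+\Lambda^3)}{\sum_jv_j(t+\Lambda^3)}.$$

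Apply Lemma 5.2(1) and (3).

**Property 4.** Let $\|\xi\|_t=\sum_k2^{|k-t/\tau|/\Lambda}|\xi_k|$. Hölder's inequality, applied between Properties 1 and 3 of Lemma 5.2, gives

$$\big\|K(t,t+s)\xi-(w(t)\cdot\xi)\,v(t+s)\big\|_{t+s}\le Ce^{-cs/\Lambda}\|\xi\|_t .$$

The quadratic remainder in (8) satisfies the same bound in the new norm.

Suppose that $\|X-x(t)\|_t=\epsilon\le m^{-1/4}$, and take $s=A\Lambda$ for a large constant $A$. Let $t'=t+s+w(t)\cdot(X-x(t))$. Then

$$\|F_s(X)-x(t')\|_{t'}\le Ce^{-cA}\epsilon+\tilde O(\epsilon^2)\le\epsilon/2 .$$

Under the hypotheses of Property 4, (3) shows that initially $\epsilon=O(m^{-1/3})$. After $\lfloor\Lambda^2/A\rfloor$ halvings, we find that $F_{\Lambda^3}(X)$ differs negligibly from some $x(t'')$. Then $F_{\Lambda^3+\delta}(X)$ differs negligibly from $x(t''+\delta)$, and the claim follows from the definition of $\theta$. ∎

## E Proof of Proposition 6.1

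Let $0=t_0<\dots<t_n=u$ be the partition. Let $W^j$ be the block at time $t_j$, $\delta_j$ its duration, and $X^j$ the profile just before it. Put

$$x^j=x(\rho+t_j),\qquad\xi^j=X^j-x^j,\qquad\Xi^j=\Xi_{W^j}(x^j).$$

We first work in the *relabelled model*, where each block is relabelled by an independent uniform permutation of the counters before it is inserted. This does not change the law of a fresh segment. Step 3 shows that it has a negligible effect on an echo segment.

Two conventions apply throughout.

- A good block raises a counter by at most $\Lambda$, so w.h.p. all counters stay in a fixed window of $\tilde O(1)$ levels. By (3), the perturbations considered below have negligible mass outside a slightly larger window. The entrywise bounds of Lemma A.1 therefore hold in norm, at the cost of a factor $\tilde O(1)$.
- All increments that we average are polynomially bounded in $m$, so events of negligible probability can be discarded.

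**Step 1: The profile follows the wave.** With $M^j$ as in Lemma A.1(4),

$$X^{j+1}=F_{\delta_j}(X^j)+\Xi_{W^j}(X^j)+M^j .$$

Expand around the deterministic point $x^j$ and use Lemma A.1. W.h.p.,

$$\xi^{j+1}=K(\rho+t_j,\rho+t_{j+1})\,\xi^j+\Xi^j+M^j+\tilde O\big(m^{-1/2}\|\xi^j\|+\|\xi^j\|^2\big),$$

and $\Xi^j$ and $M^j$ are $\tilde O(m^{-1/2})$. This does not require $W^j$ to be independent of $X^j$. By induction and Lemma 5.2(1), w.h.p. $\|\xi^j\|=O(m^{-2/5})$ for all $j$, and

$$\xi^j=K(\rho,\rho+t_j)\,\xi^0+\sum_{i<j}K(\rho+t_{i+1},\rho+t_j)\,(\Xi^i+M^i)+\tilde O(m^{-4/5}). \tag{9}$$

Up to a negligible amount, $\xi^0$ is supported within $\Lambda$ of $\rho/\tau$. So (9) and Lemma 5.2(3) give

$$\xi^n=(w(\rho)\cdot\xi^0)\,v(\rho+u)+\tilde O(m^{-1/2}).$$

Lemma 5.3 gives $\theta(X)=\rho+w(\rho)\cdot\xi^0+\tilde O(m^{-4/5})$. Hence, w.h.p.,

$$\|X'-x(\theta(X)+u)\|=\tilde O(m^{-1/2}). \tag{10}$$

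**Step 2: Every counter follows the wave.** Suppose that the current profile is $\hat X$. A new item increments a given counter of value $k$ with probability

$$\frac dm\Big(\hat X_k^{d-1}+O(1/m)\Big). \tag{11}$$

This probability is nonincreasing in $k$.

During block $j$ we have $X^j\le\hat X\le X^{j+1}$. By Step 1, w.h.p. $x^j-o(1)\le\hat X\le x^{j+1}+o(1)$. We stop the process if this ever fails.

Let $D=Y_\nu-(\rho+t)/\tau$ at time $t$, and let $R$ be a large constant. By (11), new items increment $\nu$ at rate at least $0.9$ when $D<-R$, and at rate at most $1/(2\tau)$ when $D>R$. Since $1/\tau\le2/3$, the drift of $e^{c|D|}$ is at most $-c'e^{c|D|}+C$ for small constants $c,c'$. Over a stretch of new items from time $t$ to time $t'$, this gives

$$\mathbb E\big[e^{c|D(t')|};\ \text{not stopped}\mid D(t)\big]\le e^{-c'(t'-t)}e^{c|D(t)|}+C .$$

Initially $|D|\le\Lambda$, and the repeated block, when good, changes $D$ by at most $\Lambda+1$. By Markov's inequality and a union bound, w.h.p. $|D|=O(\Lambda)$ for all counters at all times. The last stretch has length at least $\Lambda^3/2$, so w.h.p. $|D|\le\Lambda/2$ for all counters at the end. Together with (10), this proves Property 1 in the relabelled model.

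**Step 3: The labels are forgotten.** Until time $\Delta$, a true echo segment is a fresh segment, so Steps 1 and 2 apply to it. Let $B$ be its first block, with its labels, and let $\mathbf Y$ be the configuration at time $\Delta$.

Fix two counters $\nu$ and $\nu'$, and follow them from time $\beta$. While their values differ, no item increments both. By (11), the lower one is at least as likely to be incremented as the higher one. So $|Y_\nu-Y_{\nu'}|$ moves by $\pm1$, and each move is downward with conditional probability at least $1/2$.

By Step 2, w.h.p. this difference remains $O(\Lambda)$, and $\nu$ is incremented at least $c\Lambda^3$ times before time $\Delta$. From a height $O(\Lambda)$, the difference reaches $0$ within $\Lambda^2$ moves with probability at least $c$, by comparison with simple random walk. Hence w.h.p. the two counters become equal at some time in $[\beta,\Delta]$.

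After the first such time, exchange $\nu$ and $\nu'$ in all hash sets. This preserves the law of the process, leaves $B$ unchanged, and exchanges the two coordinates of $\mathbf Y$. So for each transposition $\sigma$, the pairs $(B,\mathbf Y)$ and $(B,\sigma\mathbf Y)$ are at negligible total variation distance. Every permutation is a product of at most $m$ transpositions, so the same holds for a uniform permutation $\sigma$.

Permuting the counters before the second copy of $B$ has the same effect on the profiles as relabelling that copy. From time $\Delta$ on, the profiles in the true and relabelled models thus have laws at negligible total variation distance. It remains to prove Property 2 in the relabelled model.

**Step 4: The expected phase.** Write $W=W^j$ and $\delta=\delta_j$. By Steps 1 and 2 and Lemma 5.3(4), w.h.p. and up to a negligible error,

$$\theta(X^{j+1})-\theta(X^j)-\delta=\big[\theta(X^{j+1})-\theta(G_W(X^j))\big]+\big[\theta(G_W(X^j))-\theta(F_\delta(X^j))\big].$$

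*First bracket.* Given $W$ and $X^j$, its expectation is

$$\nabla\theta\cdot\mathbb E[M^j]+\tfrac12\nabla^2\theta\cdot\mathbb E[M^j\otimes M^j]+\tilde O(m^{-3/2}),$$

with the derivatives evaluated at $G_W(X^j)$. By Lemma A.1(4), the first two terms have Lipschitz constant $\tilde O(1/m)$ in $X^j$. We may therefore replace $X^j$ by $x^j$ rounded to multiples of $1/m$, with an error $\tilde O(m^{-7/5})$. What remains is a function of $W$ alone.

*Second bracket.* Put $\zeta_W(X)=\nabla\theta(F_\delta(X))\cdot\Xi_W(X)$, and regard the bracket as a function of $X^j$. By Lemmas A.1 and 5.3(2), w.h.p.:

- its gradient at $x^j$ is $\nabla\zeta_W(x^j)+\tilde O(1/m)$;
- its Hessian at $x^j$ is $\tilde O(m^{-1/2})$;
- its third derivative is $\tilde O(1)$ within distance $O(m^{-2/5})$ of $x^j$.

The bracket thus equals its value at $x^j$, which is a function of $W$ alone, plus $\nabla\zeta_W(x^j)\cdot\xi^j+\tilde O(m^{-6/5})$.

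Each block has the same marginal law in both kinds of segment. Let $a(\rho,u)$ be the sum over $j$ of the expectations of the two functions of $W^j$ alone. It is $\tau$-periodic in $\rho$ and polynomially bounded. We obtain

$$\mathbb E[\theta(X')]-\theta(X)=u+a(\rho,u)+\sum_j\mathbb E\big[\nabla\zeta_{W^j}(x^j)\cdot\xi^j\big]+\tilde O(m^{-6/5}).$$

Since $\zeta_W$ is linear in $\Xi_W$, Lemma A.1 shows that $\nabla\zeta_W(x^j)$ has mean $\tilde O(1/m)$ and is $\tilde O(m^{-1/2})$ w.h.p. If $W^j$ is new, it is independent of $\xi^j$, and the $j$-th term of the sum is $\tilde O(m^{-7/5})$.

For the repeated block, $W^j=W^0=W$ and $t_j=\Delta$. We substitute (9) for $\xi^j$ and treat its terms in turn.

- The vector $\xi^0$ and the vectors $\Xi^i$ with $1\le i<j$ are independent of $W$. They contribute $\tilde O(m^{-7/5})$.
- Each $M^i$ has conditional mean $\tilde O(1/m)$ given $W$. These contribute $\tilde O(m^{-3/2})$.
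- The remainder in (9) contributes $\tilde O(m^{-13/10})$.

Only $\Xi^0$ is left. For good $W$, it is supported within $O(\Lambda)$ of $\rho/\tau$, up to a negligible amount. By Lemmas 5.2(3) and 5.3(3), the vector $K(\rho+\beta,\rho+\Delta)\,\Xi^0$ differs negligibly from $Z_\rho\,v(\rho+\Delta)$.

Finally, $Z_t=\zeta_W(x(t))$ by (4), so $\nabla\zeta_W(x(t))\cdot v(t)=\dot Z_t$. The contribution of $\Xi^0$ is therefore $\mathbb E[Z_\rho\dot Z_{\rho+\Delta}]$, up to a negligible error. ∎

## F Proof of Proposition 6.2

We will find intervals $I$ and $I'$ of positive length, depending only on $d$, such that

$$\mathbb E\big[(Z_{t'}-Z_t)^2\big]\ge c/m\qquad\text{for all }t\in I,\ t'\in I'. \tag{12}$$

This suffices. The function $\Gamma(\Delta)=\tau^{-1}\int_0^\tau\mathbb E[Z_\rho Z_{\rho+\Delta}]\,d\rho$ is smooth and $\tau$-periodic, and

$$\Gamma(0)-\Gamma(\Delta)=\frac1{2\tau}\int_0^\tau\mathbb E\big[(Z_{\rho+\Delta}-Z_\rho)^2\big]\,d\rho .$$

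By (12), the right side is at least $c/m$ when $\Delta$ is the difference of the midpoints of $I$ and $I'$. By the mean value theorem, $\Gamma'\ge c/m$ somewhere in every period, which is the proposition.

**Stars.** An *$n$-star* is a component made of $n$ items that share one counter, its *center*, and are otherwise disjoint. Let $q$ be a large perfect square, and put

$$I=\{t:\tfrac12q^{-7/8}\le p_0(t)\le q^{-7/8}\},\qquad I'=\{t:q^{-5/4}\le p_0(t)\le2q^{-5/4}\}.$$

Let $t\in I\cup I'$. Give the counters of an $n$-star i.i.d. values with tail function $x(t)$, and insert its items. We claim that, for $j\in\{0,1\}$, the center ends at level $j$ with probability tending to $1$ as $q\to\infty$, provided that

$$np_{j-1}\ge q^{1/9}\qquad\text{and}\qquad np_j\le q^{-1/9}.$$

Each of the following three events has probability tending to $1$.

- The center starts in $[-\lceil\log_2q\rceil,0]$. This holds because $x_1\to0$ and $x_{-k}\ge x_0^{2^{-k}}$, with $x_0\ge q^{-2}$.
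- At least $q^{1/10}$ items have all their other counters at level $j-1$ or above. Each such item raises the center while it is below $j$.
- No item has all its other counters at level $j$ or above. The center then cannot pass $j$.

This proves the claim. Using $p_{k+1}\le p_k^2$, we obtain the following final levels of the center.

| | $q$-star | $q^{3/2}$-star |
|---|---|---|
| $t\in I'$ | $0$ | $1$ |
| $t\in I$ | $1$ | $1$ |

Now add a last item that joins $d$ centers, whose values are $y_1,\dots,y_d$. It increases $mZ_t$ by

$$\mathbb E\Big[\sum_{l:\ y_l=\min y}\partial_{y_l+1}\theta\big(x(t+\beta)\big)\Big].$$

Call this quantity $A(t)$ if all $d$ stars are $q$-stars. Call it $B(t)$ if one is a $q$-star and the others are $q^{3/2}$-stars.

By Lemma 5.3(3), the derivatives lie in $[0,C]$, with $C$ independent of $q$. Let $o_q(1)$ denote a term that tends to $0$ as $q\to\infty$, uniformly in $m$. The table gives

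$$A(t)-B(t)=o_q(1)\quad(t\in I),\qquad A(t')-B(t')=(d-1)\,\partial_1\theta\big(x(t'+\beta)\big)+o_q(1)\quad(t'\in I').$$

Level $1$ has negative lag at time $t'+\beta$. By Lemmas 5.2(2) and 5.3(3), the last derivative is at least $c$ for large $m$, with $c$ independent of $q$. We fix $q$ so that

$$\big[A(t')-B(t')\big]-\big[A(t)-B(t)\big]\ge c\qquad(t\in I,\ t'\in I'). \tag{13}$$

**A test statistic.** Let $W=(a_1,\dots,a_N)$ with $N=\lfloor\beta m/d\rfloor$, and let $\epsilon\le1/2$ be a small constant. For $i>(1-\epsilon)N$, consider the stars of $(a_1,\dots,a_{i-1})$. Let $\mathcal A_i$ and $\mathcal B_i$ be the families of $d$-sets of centers that have the types defining $A$ and $B$, respectively. Let $\pi_i$ and $\pi_i'$ be their densities among all $d$-sets.

By the tree approximation of Appendix A and bounded differences, w.h.p. there are $\Omega(m)$ stars of each of the two sizes. So w.h.p. $\pi_i,\pi_i'\ge c_1$, for a constant $c_1>0$ independent of $\epsilon$. On this event put

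$$\eta_i=\frac{\mathbf 1(a_i\in\mathcal A_i)}{\pi_i}-\frac{\mathbf 1(a_i\in\mathcal B_i)}{\pi_i'},$$

and otherwise put $\eta_i=0$. The $\eta_i$ are bounded martingale differences. Hence $\eta=\sum_i\eta_i$ satisfies $\mathbb E[\eta^2]\le Cm$.

Let $Z_t^{(i)}$ be $Z_t$ computed with $a_i$ deleted from $W$, and put $D_i(t)=m(Z_t-Z_t^{(i)})$. The variable $\eta_i$ has mean zero given all items other than $a_i$. Therefore $\mathbb E[Z_t^{(i)}\eta_i]=0$, and

$$\mathbb E[Z_t\eta]=\frac1m\sum_i\mathbb E[D_i(t)\eta_i].$$

Inserting $a_i$ changes final values only within its component, and changes each of them by at most $1$. So $|D_i(t)|$ is at most $C$ times the size of that component. By Lemma A.1(1), $\mathbb E[D_i(t)^2]\le C$.

When $\eta_i\ne0$, the item $a_i$ and its $d$ stars cover a bounded number of counters. One of the at most $\epsilon N$ later items meets these counters with probability $O(\epsilon)$. If none does, then $D_i(t)$ equals $A(t)$ or $B(t)$, according to the type of $a_i$. The Cauchy–Schwarz inequality gives

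$$\mathbb E[D_i(t)\eta_i]=A(t)-B(t)+O(\sqrt\epsilon)+o(1).$$

Fix $\epsilon$ small enough. By (13), $\mathbb E[(Z_{t'}-Z_t)\eta]\ge c\,\epsilon N/m$, which is at least a positive constant. Since $\mathbb E[\eta^2]\le Cm$, the Cauchy–Schwarz inequality gives (12). ∎

## G Proof of Theorem 4.1

Take $\Delta$ from Proposition 6.2 and put $n=m^2$. Let $u_1,\dots,u_n$ be i.i.d. uniform in $[2\Lambda^3,2\Lambda^3+\tau]$. We compare two finite streams of the same length: $n$ echo segments and $n$ fresh segments, both with these durations. Different segments use disjoint items.

**Accumulating the gain.** Start both streams from the configuration whose profile is $x(0)$ rounded to the nearest multiples of $1/m$. By (3), this configuration is $0$-regular.

In either stream, let $X^{(i)}$ be the profile before segment $i$. Put $\rho_1=0$ and $\rho_{i+1}=\theta(X^{(i)})+u_i$. By Proposition 6.1(1), for any values of the durations, w.h.p. the configuration before segment $i$ is $\rho_i$-regular for all $i\le n+1$.

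The duration $u_i$ is independent of $X^{(i)}$ and uniform over one period. So for $i\ge2$, the phase $\rho_i$ is uniform modulo $\tau$ and independent of $u_i$. It follows that $\mathbb E[a(\rho_i,u_i)]$ is the same in both streams, for every $i$.

Sum Proposition 6.1(2) over the segments and apply Proposition 6.2. The expected final phase of the echo stream exceeds that of the fresh stream by at least

$$(n-1)\frac cm-\tilde O\big(nm^{-6/5}\big)-\tilde O(1)\ge\frac{cm}2 .$$

Fix durations for which this inequality holds conditionally. We obtain a deterministic stream $\mathbf r_0$ of length $T_0=O(m^3\Lambda^3)$ that contains no item more than twice.

By Lemma 5.3(1) and Proposition 6.1(1), w.h.p. every final counter is within $\tilde O(1)$ of the final phase divided by $\tau$. Starting from zero instead changes each counter by at most $\Lambda$ at all times, by non-expansiveness. Let $Y^{\mathbf r_0}$ and $Y^*$ be the counters obtained from zero on $\mathbf r_0$ and on distinct items. Then

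$$\mathbb E\big[Y^{\mathbf r_0}_{\min}(T_0)\big]\ge\mathbb E\big[Y^*_{\max}(T_0)\big]+cm. \tag{14}$$

Moreover, w.h.p. the gap of $Y^*$ is at most $C\Lambda$ during the first $T_0$ steps. For $g\ge C\Lambda$, CU-UB therefore coincides with CMS-CU during these steps w.h.p. Its expected largest counter at step $T_0$ is then at most $\mathbb E[Y^*_{\max}(T_0)]+1$.

**Concatenation.** Let $\mathbf r$ be the concatenation of infinitely many copies of $\mathbf r_0$ on disjoint items, and put

$$\lambda=\frac{\mathbb E[Y^*_{\max}(T_0)]+1}{T_0}.$$

The updates are monotone and commute with adding constants. Hence, after $jT_0$ items:

- On $\mathbf r$, the smallest counter is at least a sum of $j$ i.i.d. copies of $Y^{\mathbf r_0}_{\min}(T_0)$.
- On distinct items, the largest counter is at most a sum of $j$ i.i.d. copies of $Y^*_{\max}(T_0)$. The analogous bound holds for CU-UB.

Every item satisfies $e_i(T,\mathbf r)\ge Y_{\min}(T)-2$, while an absent item has error at most $Y_{\max}(T)$. Taking expectations, or applying the strong law of large numbers, gives Properties 1 and 2. By (14), it also gives Property 3, with an excess of

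$$\frac{cm-1}{T_0}\ge\frac{c'}{m^2\ln^6m}. \qquad ∎$$
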